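# Bracketing True Marginals Using Perturbed Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what MAP solvers can certify about the marginals of a graphical model. We prove that the Gibbs distribution of every submodular energy lies, in the stochastic order, between two random MAP solutions. In the first, each unary term is perturbed by the minimum of two independent logistic variables; in the second, by their maximum. Graph cuts therefore bound every true marginal of an attractive model, on any graph and at any interaction strength. We characterize all perturbation laws with this property. We deduce that independent unary perturbations reproduce all $n$ marginals up to a common shift of the unary terms by $(\frac12+o(1))\log\log n$, and we prove that no i.i.d. perturbation does better. For non-submodular energies we extend the persistency of roof duality from minimizers to exact samples.

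## 1. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n$ nodes. An energy

$$E(x)=\sum_{i\in\mathcal V}\eta_ix_i+\sum_{(i,j)\in\mathcal E}\eta_{ij}x_ix_j,\qquad x\in\{0,1\}^n, \tag{1}$$

defines a distribution and its marginals,

$$p(x)=\frac1Z\exp\{-E(x)\},\qquad \alpha_i=p(x_i=1). \tag{2}$$

The model is *attractive* if all $\eta_{ij}\le0$. In that case one graph cut minimizes $E$. In general, one graph cut finds part of a minimizer (Hammer et al., 1984). Marginals are harder. Even for attractive models, approximating them to arbitrary accuracy is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs (Goldberg & Jerrum, 2007).

Korč, Kolmogorov and Lampert (2012) proposed to obtain marginals from MAP solvers. They showed that graph cuts minimize the discretized Bethe free energy of an attractive model. For other models, graph cuts give intervals containing a minimizer of that function. These guarantees concern the Bethe approximation, whose error is uncontrolled on graphs with cycles.

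Here we obtain intervals for the marginals (2) themselves. Write $M(\gamma)$ for a minimizer of $E(x)-\langle\gamma,x\rangle$, and let $L,L'$ be independent vectors of i.i.d. standard logistic variables. Our main theorem implies that for every attractive model and every node $i$,

$$\Pr\big[M_i(L\wedge L')=1\big]\;\le\;\alpha_i\;\le\;\Pr\big[M_i(L\vee L')=1\big], \tag{3}$$

where $\wedge,\vee$ are the coordinatewise minimum and maximum. There is no error term, and each sample of either side costs one cut on the original graph. The theorem covers submodular energies of any order and all increasing statistics. We also establish the following.

- A one-dimensional inequality characterizes the perturbation laws that give such bounds.
- Perturb-and-MAP with the usual logistic noise is correct up to a shift of the unary terms by $(1+o(1))\log\log n$. Perturbing only a sparse random set of nodes halves the shift. Both constants are sharp.
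- For non-submodular energies, a perturbed roof dual returns a partial labeling that can be completed to an exact sample from $p$.

Section 2 collects earlier work and the tools we use. Section 3 states the results, section 4 compares them with other methods on examples, and section 5 lists open questions. The proofs are in the appendices.

## 2. Background

We review bounds on marginals in section 2.1 and random MAP perturbations in section 2.2. Sections 2.3 and 2.4 cover submodularity and persistency.

### 2.1. Marginals with guarantees

Attractive models whose Ising fields all have the same sign admit a polynomial randomized approximation scheme (Jerrum & Sinclair, 1993). None is known for mixed fields. Liu and Yin (2026) approximate #BIS in time $\exp(\tilde O(n^{1/3}))$. The Bethe optimum of an attractive model can be approximated efficiently (Weller & Jebara, 2014), but it does not bound individual marginals.

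Efficient bounds on individual marginals are mainly of two kinds. The first propagates worst-case boundary conditions (Weitz, 2006; Ihler, 2007; Mooij & Kappen, 2008), and is informative when the influence of the boundary decays. The second divides an upper bound on one partition function by a lower bound on another (Djolonga & Krause, 2014). The gap between such bounds typically grows exponentially with $n$.

### 2.2. Perturb-and-MAP

Let $\sigma(t)=1/(1+e^{-t})$ be the standard logistic distribution function. Papandreou and Yuille (2011) proposed $M(L)$ as a substitute for a sample from $p$. It is exact for independent variables, but not in general.

Hazan and Jaakkola (2012) showed that the expected optimal value gives an upper bound on $\log Z$. Balog et al. (2017) obtained related bounds from exponential moments, and Shpakova and Bach (2016) studied the submodular case. Rejection can make the sampler exact (Hazan et al., 2013), but the acceptance probability may be exponentially small. We know of no earlier general comparison between the individual marginals of $M(L)$ and those of $p$.

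### 2.3. Submodular functions and stochastic order

A function $E:\{0,1\}^n\to\mathbb R$ is *submodular* if $E(x\wedge y)+E(x\vee y)\le E(x)+E(y)$ for all $x,y$. For (1) this means that the model is attractive. Submodular functions can be minimized in polynomial time (Grötschel et al., 1981). Their minimizers form a lattice, and minimizing out a variable preserves submodularity.

From now on $M(\gamma)$ is the *least* minimizer of $E(x)-\langle\gamma,x\rangle$. It is increasing in $\gamma$. Throughout, "increasing" is meant in the weak sense, and we identify sets with their indicator vectors.

**Definition 1.** *For random vectors in $\{0,1\}^n$, or their laws, $X\preceq Y$ means that $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every increasing function $\varphi$.*

**Theorem 2** (Fortuin et al., 1971; Holley, 1974; Ahlswede & Daykin, 1978; Strassen, 1965).

*(a) If $E$ is submodular, any two increasing functions have nonnegative covariance under $p$.*

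*(b) If two distributions satisfy $\pi(x)\pi'(y)\le\pi(x\wedge y)\pi'(x\vee y)$ for all $x,y$, then $\pi\preceq\pi'$. Zero probabilities are allowed.*

*(c) $X\preceq Y$ if and only if there is a coupling with $X\le Y$ almost surely.*

### 2.4. Relaxations and persistency

For $k\ge2$, a *partial labeling* is a vector in $([k]\cup\{*\})^n$, where $*$ means "unlabeled". Two operations are defined coordinatewise. If $a_i=b_i$, both return this value. If $a_i\ne b_i$, then $(a\sqcap b)_i=*$. In that case $(a\sqcup b)_i$ is the labeled entry if the other entry is $*$, and is $*$ if both are labeled.

A real function $g$ is a *$k$-submodular relaxation* of $E:[k]^n\to\mathbb R$ if it equals $E$ on $[k]^n$ and

$$g(a\sqcap b)+g(a\sqcup b)\le g(a)+g(b)\qquad\text{for all }a,b. \tag{4}$$

Every minimizer of $g$ extends to a minimizer of $E$. This property is called *persistency*.

Every energy (1) has such a relaxation with $k=2$, namely its roof dual (Kolmogorov, 2012). Reading $*$ as $\frac12$, it is

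$$g(a)=\sum_i\eta_ia_i+\sum_{\eta_{ij}<0}\eta_{ij}\min(a_i,a_j)+\sum_{\eta_{ij}>0}\eta_{ij}\max(0,a_i+a_j-1). \tag{5}$$

Ferromagnetic Potts energies with arbitrary unary terms also have one (Gridchyn & Kolmogorov, 2013).

## 3. Certified Marginals

We call a real random variable $\gamma$ *admissible* if

$$\mathbb E\min(e^{-\gamma},m)\le\frac{m}{1+m}\qquad\text{for all }m>0. \tag{6}$$

Increasing an admissible variable keeps it admissible, so it can safely be rounded upwards.

The left side of (6) equals $\int_0^m\Pr[e^{-\gamma}>t]\,dt$. Equality for all $m$ therefore holds exactly when $\Pr[e^{-\gamma}>t]=(1+t)^{-2}$, that is, when $\gamma$ has distribution function $\sigma^2$. This is the law of the maximum of two independent logistic variables.

### 3.1. Submodular energies

**Theorem 3.** *(a) Let $E$ be submodular, let $X\sim p$, and let $\gamma_1,\dots,\gamma_n$ be independent and admissible. Then*

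$$M(-\gamma)\;\preceq\;X\;\preceq\;M(\gamma).$$

*The same holds for any other choice among tied minimizers.*

*(b) Conversely, suppose that i.i.d. perturbations with a given law satisfy $\alpha_i\le\Pr[M_i(\gamma)=1]$ at every node of every attractive model on a star. Then the law is admissible.*

The proof is in Appendix A. Since $L\wedge L'$ has the law of $-(L\vee L')$, part (a) gives (3). By Hoeffding's inequality, $O(\epsilon^{-2}\log(n/\zeta))$ minimizations determine all $2n$ endpoints within $\epsilon$, with failure probability at most $\zeta$.

The theorem also applies beyond (1). Constraints $x_i\le x_j$ are limits of attractive terms, so it covers pairwise submodular energies with ordered labels through their usual binary encoding (Schlesinger & Flach, 2006). The random-cluster representation of the ferromagnetic Potts model has a submodular energy, so its connection probabilities can be bounded in the same way.

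The total width of the intervals obeys an exact identity. Let $p_s$ be the distribution of the shifted energy $E(x)-s\sum_ix_i$. Let $\alpha_i(s)$ be its marginals, and let $w_i(s)$ be the width of its interval (3) at node $i$.

**Proposition 4.** *For every submodular energy,*

$$\int_{-\infty}^{\infty}\frac1n\sum_iw_i(s)\,ds=2 .$$

This is also proved in Appendix A. Interactions change where the intervals are wide, but the integrated width is the same as for independent variables.

**Remark 1.** A Gibbs sampling update preserves $p$, and for submodular $E$ it preserves $\preceq$. Two chains started at $M(L\wedge L')$ and $M(L\vee L')$ therefore bracket $p$ at all times. These starting points can replace the extreme states used in monotone coupling (Propp & Wilson, 1996) when the aim is to bound marginals.

### 3.2. Accuracy at every node

Proposition 4 averages over the nodes. For a guarantee at each node, we ask how far the unary terms must be shifted to account for the error. Some shift is to be expected. A shift of $\epsilon/n$ changes each probability by a factor of at most $e^{\epsilon}$, so that precision is already #BIS-hard.

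**Theorem 5.** *Let $0<\epsilon<1$ and $0<q\le1$, and put*

$$\Lambda=\log(1+n/\epsilon),\qquad\delta=\log(q\Lambda+5/q).$$

*Let $\xi_1,\dots,\xi_n$ be independent, each being standard logistic with probability $q$ and zero otherwise. For every submodular $E$ and every increasing $\varphi:\{0,1\}^n\to[0,1]$,*

$$\mathbb E_{p_{-\delta}}\varphi-\epsilon\;\le\;\mathbb E\,\varphi(M(\xi))\;\le\;\mathbb E_{p_{\delta}}\varphi+\epsilon .$$

Appendix B contains the proof. The case $q=1$ is standard perturb-and-MAP, with $\delta=\log(\Lambda+5)$. When $\Lambda\ge5$, taking $q=\sqrt{5/\Lambda}$ gives $\delta=\frac12\log(20\Lambda)$. This is below $3$ for $n/\epsilon=10^8$.

To obtain intervals, put

$$l_i=\Pr[M_i(\xi-\delta\mathbf 1)=1]-\epsilon,\qquad u_i=\Pr[M_i(\xi+\delta\mathbf 1)=1]+\epsilon.$$

Applying the theorem to the two shifted energies gives

$$\alpha_i(-2\delta)-2\epsilon\;\le\;l_i\;\le\;\alpha_i\;\le\;u_i\;\le\;\alpha_i(2\delta)+2\epsilon. \tag{7}$$

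An interval can thus be wide only if the true marginal at that node is sensitive to a shift of $2\delta$.

The dependence on $n$ cannot be improved, even in the leading constant.

**Theorem 6.** *For each $n$, let $\xi$ have i.i.d. coordinates whose law may depend on $n$. Suppose that $\delta_n\ge0$ satisfies*

$$\alpha_i(-\delta_n)-\tfrac1{10}\le\Pr[M_i(\xi)=1]\le\alpha_i(\delta_n)+\tfrac1{10}$$

*at every node of every attractive model on $n$ nodes. Then $\delta_n\ge(\frac12-o(1))\log\log n$. For standard logistic noise, $\delta_n\ge(1-o(1))\log\log n$.*

We prove this in Appendix C.

### 3.3. Non-submodular energies

Now let $E:[k]^n\to\mathbb R$ have a $k$-submodular relaxation $g$, and fix a reference labeling $r\in[k]^n$. For a labeling $y$, let $y^S$ be $y$ with its coordinates in $S$ replaced by $*$. By (4), the set function

$$G(S)=2g(r^S)$$

is submodular. For the roof dual it is easy to describe: rename the labels so that $r=\mathbf 0$, write the energy in the form (1), and delete the terms with $\eta_{ij}>0$. Submodular problems built around a reference labeling were used for MAP persistency by Kovtun (2003).

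Take independent admissible $\gamma_i$ and put $\beta_i=\gamma_i+\log(k-1)$. Let $S(\beta)$ be the least minimizer of $G(S)-\sum_{i\in S}\beta_i$.

**Theorem 7.** *(a) A sample $X\sim p$ can be coupled with $\beta$ so that $X_i=r_i$ for all $i\notin S(\beta)$. In particular,*

$$p(x_i\ne r_i)\le\Pr[i\in S(\beta)].$$

*(b) If $r$ extends a minimizer of $g$ and $\beta\ge0$, then $r^{S(\beta)}$ minimizes $g(a)-\frac12\sum_{i:a_i=*}\beta_i$ over all partial labelings.*

*(c) Let $h\in\mathbb R$ and let $S_h$ minimize $G(S)-h|S|$. For $\gamma=L\vee L'$,*

$$\mathbb E\,|S(\beta)\setminus S_h|\le2(k-1)e^{1-h}\,n .$$

*(d) Suppose that $E$ is pairwise on $\mathcal G$, and let $i\in U\subseteq\mathcal V$. Let $p^U$ be $p$ conditioned to equal $r$ outside $U$, and let $S,S'$ be independent copies of $S(\beta)$. For every label $\ell$,*

$$\big|p(x_i=\ell)-p^U(x_i=\ell)\big|\le\Pr\big[\text{a path inside }S\cup S'\text{ joins }i\text{ to }\mathcal V\setminus U\big].$$

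The proof is in Appendix D. The condition $\beta\ge0$ holds, for example, for $\gamma=L\vee L'\vee\mathbf 0$.

Parts (a) and (b) are persistency at positive temperature. If each node receives an independent reward for staying unlabeled, an optimum of the relaxation extends to an exact sample. Part (c) shows that the nodes left labeled under a constant reward $h$ have total interval width $O(kne^{-h})$, whatever the degrees and couplings. Part (d) allows refinement: perform exact inference on a region, and certify its error by minimizations on the whole graph. The bound decreases to zero as the region grows to $\mathcal V$.

## 4. Analytical Comparison

Three examples show the strengths and limits of the bounds.

**Independent variables.** Here (3) is the interval $[\alpha_i^2,\,1-(1-\alpha_i)^2]$, whereas local methods are exact. For weak interactions our intervals should be combined with Remark 1 or Theorem 7(d).

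**Strong interactions.** Let $E(x)=J\sum_{(i,j)\in\mathcal E}|x_i-x_j|+h\sum_ix_i$ on a 3-regular graph, with $J,h>0$. Apply Theorem 7(c) with $r=\mathbf 0$ and $S_h=\varnothing$. The average upper endpoint in (3) is then at most $2e^{1-h}$, for all $J$ and $n$.

Uniform belief propagation messages, written as log-odds, satisfy

$$v=\log\frac{e^{2v-h}+e^{-J}}{1+e^{2v-h-J}} .$$

For $J\ge2h+2$, the right side exceeds $v$ at $v=J/2$ and is bounded by $J$. So there is a fixed point with $v\ge J/2$, and its beliefs $\sigma(3v-h)$ tend to one as $J\to\infty$. The subtree bounds of Mooij and Kappen (2008) contain these beliefs as well as the true marginals. When $1\ll h\ll J$, their average width is close to one and ours is close to zero.

**Entropic effects.** Take a star whose center has unary cost $x_0$ and whose $n-1$ leaves are subject only to $x_j\le x_0$. The MAP label of the center is zero, but

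$$\alpha_0(-\delta)=\sigma\big(-\delta-1+(n-1)\log(1+e^{-\delta})\big).$$

Unperturbed MAP therefore needs a shift of at least $(1-o(1))\log n$ in the sense of Theorem 6. Random perturbation reduces the required shift exponentially.

## 5. Conclusions and future work

Minimizing randomly perturbed energies gives rigorous bounds on true marginals. For submodular energies we identified exactly which i.i.d. perturbations work and how accurate they can be. For energies with a $k$-submodular relaxation, persistency carries over to samples.

Two questions remain open. Theorem 6 concerns i.i.d. noise chosen without looking at the energy, and a law learned for a given model might need only a constant shift. Also, Theorem 7(a) bounds deviations from a reference labeling from above only. We do not know whether a single perturbed roof dual can give informative bounds on both sides, as (3) does for attractive models.

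## Appendix A: Proof of theorem 3 and proposition 4

We replace summation by minimization one variable at a time, as Hazan and Jaakkola (2012) did for $\log Z$. Here we must follow the whole distribution, including its normalization, which depends on the noise.

Write a labeling as $(y,z)$ with $y\in\{0,1\}^{n-1}$ and $z\in\{0,1\}$. For $t\in\mathbb R$ define

$$E^t(y)=\min\{E(y,0),\,E(y,1)-t\},\qquad z^t(y)=\mathbf 1[E(y,1)-t<E(y,0)].$$

The function $E^t$ is submodular and $z^t$ is increasing. Let $p^t$ be the distribution with energy $E^t$.

**Lemma 8.** *Draw an admissible $t$, then draw $Y\sim p^t$. The law $\nu$ of $(Y,z^t(Y))$ satisfies $p\preceq\nu$.*

*Proof.* Put

$$w(y)=p(y\mid z=0),\qquad\rho(y)=e^{E(y,0)-E(y,1)},\qquad m=\sum_yw(y)\rho(y).$$

By submodularity, $\rho$ is increasing. We have

$$p(y,0)=\frac{w(y)}{1+m},\qquad p(y,1)=\frac{w(y)\rho(y)}{1+m}.$$

With $\tau=e^{-t}$,

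$$p^t(y)=\frac{w(y)\max(\tau,\rho(y))}{Z_\tau},\qquad Z_\tau=\sum_yw(y)\max(\tau,\rho(y))\ge\max(\tau,m).$$

Admissibility now gives

$$\mathbb E\frac{\tau}{Z_\tau}\le\frac{\mathbb E\min(\tau,m)}{m}\le\frac1{1+m}. \tag{8}$$

We use (8) twice. First, $z^t(y)=0$ exactly when $\tau\ge\rho(y)$, so

$$\nu(y,0)=w(y)\,\mathbb E\frac{\tau\,\mathbf 1[\tau\ge\rho(y)]}{Z_\tau}\le p(y,0). \tag{9}$$

Second, consider

$$\psi(u)=\mathbb E\frac{\max(\tau,u)}{Z_\tau}-\frac{1+u}{1+m},\qquad u\ge0 .$$

This function is finite and convex, and $\psi(0)\le0$ by (8). Hence

$$\frac{\psi(u)}u=\frac{\psi(u)-\psi(0)}u+\frac{\psi(0)}u$$

is increasing for $u>0$. It follows that $H(y)=\psi(\rho(y))/\rho(y)$ is increasing in $y$.

The difference of the $y$-marginals of $\nu$ and $p$ is

$$\sum_z\big(\nu(y,z)-p(y,z)\big)=w(y)\psi(\rho(y))=m\,p(y\mid z=1)\,H(y). \tag{10}$$

Summing over $y$ shows that $H$ has mean zero under $p(\cdot\mid z=1)$.

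Let $\varphi$ be increasing. Using (9) and $\varphi(y,0)\le\varphi(y,1)$, and then (10), we get

$$\mathbb E_\nu\varphi-\mathbb E_p\varphi\;\ge\;\sum_{y,z}\big(\nu(y,z)-p(y,z)\big)\varphi(y,1)\;=\;m\,\mathrm{Cov}_{p(\cdot\mid z=1)}\big(H,\varphi(\cdot,1)\big).$$

The energy $E(\cdot,1)$ is submodular, so the covariance is nonnegative by Theorem 2(a). □

*Proof of Theorem 3.* **(a)** We prove $X\preceq M(\gamma)$ by induction on $n$. The case $n=0$ is trivial.

Write $\gamma=(\gamma',t)$, and let $M^t(\gamma')$ be the least minimizer of $E^t(y)-\langle\gamma',y\rangle$. Then

$$M(\gamma)=\big(M^t(\gamma'),\,z^t(M^t(\gamma'))\big).$$

For increasing $\varphi$, the function $\varphi^t(y)=\varphi(y,z^t(y))$ is increasing. Condition on $t$, which is independent of $\gamma'$, and apply the induction hypothesis to $E^t$. Together with Lemma 8 this gives

$$\mathbb E\,\varphi(M(\gamma))=\mathbb E_t\,\mathbb E_{\gamma'}\,\varphi^t(M^t(\gamma'))\ge\mathbb E_t\,\mathbb E_{p^t}\varphi^t=\mathbb E_\nu\varphi\ge\mathbb E_p\varphi .$$

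Applying this result to the submodular energy $x\mapsto E(\mathbf 1-x)$ shows that the *greatest* minimizer of $E(x)+\langle\gamma,x\rangle$ is $\preceq X$. Both inequalities therefore hold however ties are broken.

**(b)** Put $m=e^{-b}$. Condition (6) becomes $\mathbb E e^{-(\gamma-b)_+}\le\sigma(b)$ for all real $b$. Fix $b$ and consider the attractive star

$$E(x)=ax_0+\sum_{j=1}^N\big(bx_j+Jx_j(1-x_0)\big).$$

Let $J\to\infty$. For each fixed $\gamma$, the least minimizer is eventually that of the problem with constraints $x_j\le x_0$. Its center has label zero exactly when $\gamma_0+W\le a$, where $W=\sum_{j=1}^N(\gamma_j-b)_+$. The hypothesis passes to the limit and gives, for all $a$,

$$\Pr[\gamma_0+W\le a]\le\frac1{1+e^{-a}(1+e^{-b})^N}\le e^a\sigma(b)^N .$$

Choose $K$ with $\Pr[\gamma_0\le K]\ge\frac12$, and put $\theta=2e^K\sigma(b)^N$. By independence, $\Pr[W\le a]\le\theta e^a$. For large $N$ we have $\theta<1$, and so

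$$\big(\mathbb Ee^{-(\gamma_1-b)_+}\big)^N=\int_0^\infty e^{-a}\Pr[W\le a]\,da\le\int_0^\infty\min(e^{-a},\theta)\,da=\theta\Big(1+\log\frac1\theta\Big).$$

Taking $N$-th roots and letting $N\to\infty$ gives $\mathbb Ee^{-(\gamma_1-b)_+}\le\sigma(b)$. □

*Proof of Proposition 4.* Let $|x|=\sum_ix_i$ and

$$f_\gamma(s)=\max_x\{\langle\gamma,x\rangle+s|x|-E(x)\}.$$

This function is piecewise linear, with derivative $|M(\gamma+s\mathbf 1)|$ almost everywhere. The difference $f_{L\vee L'}(s)-f_{L\wedge L'}(s)$ is zero for sufficiently negative $s$, and equals $\sum_i|L_i-L_i'|$ for sufficiently large $s$. Its derivative is nonnegative because $M$ is increasing. Integrating the derivative and taking expectations gives

$$\int\sum_iw_i(s)\,ds=n\,\mathbb E|L_1-L_1'|=2n\int\sigma(t)(1-\sigma(t))\,dt=2n.\qquad\square$$

## Appendix B: Proof of theorem 5

*Proof.* Let $\xi_i'=\max(\xi_i,-\log(n/\epsilon))$. By a union bound, $\Pr[\xi'\ne\xi]\le\epsilon$.

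We claim that $\xi_i'+\delta$ is admissible. Put $\lambda=e^\delta$ and substitute $u=\lambda m$ in (6). We must show

$$D(u):=\mathbb E\min(e^{-\xi_i'},u)\le\frac{\lambda u}{\lambda+u}\qquad\text{for all }u>0. \tag{11}$$

The left side is constant for $u\ge n/\epsilon$ and the right side is increasing, so we may assume $u\le n/\epsilon$. With $\ell=\log(1+u)\le\Lambda$, we then have

$$D=(1-q)\min(1,u)+q\ell .$$

Since $u=e^\ell-1$,

$$u-D\ge q(u-\ell)\ge q\ell^2/2>0 .$$

Thus (11) is equivalent to $\lambda\ge D+D^2/(u-D)$.

We bound $D$ in two ways. First, $D\le1-q+q\Lambda\le\frac1{4q}+q\Lambda$. Second, $\min(1,u)\le\ell/\log2$, so $D\le\ell/\log2$. Therefore

$$D+\frac{D^2}{u-D}\le q\Lambda+\frac1q\Big(\frac14+\frac2{(\log2)^2}\Big)\le q\Lambda+\frac5q=\lambda,$$

which proves the claim.

Now use Theorem 3(a) with $\gamma=\xi'+\delta\mathbf 1$. Its upper inequality, applied to the energy $E(x)+\delta|x|$, gives $p_{-\delta}\preceq M(\xi')$. Its lower inequality, applied to $E(x)-\delta|x|$, gives $M(-\xi')\preceq p_\delta$. Replacing $\xi'$ by $\xi$ changes either expectation of $\varphi$ by at most $\epsilon$. Finally, $-\xi$ has the same law as $\xi$. □

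## Appendix C: Proof of theorem 6

*Proof.* Write $\delta=\delta_n$. We may assume that $n$ is large and $\delta\le\log\log n$. Put $B=\frac12\log n$ and $\Delta=2\delta+8$.

**Test models.** Take a center $x_0$ of cost $a$, and $N$ groups of $d$ nodes with $1+dN\le n$. Any remaining nodes are isolated. The nodes of a group must share one label, which is at most $x_0$, and a group with label one costs $c$. As in Appendix A, these constraints are limits of attractive terms and the hypothesis passes to the limit.

Let $\Xi_j$ be the sum of the noise in group $j$, and put $R=\xi_0+\sum_{j=1}^N(\Xi_j-c)_+$. Then $M_0(\xi)=1$ exactly when $R>a$, while

$$\alpha_0(s)=\sigma\big(s-a+N\log(1+e^{ds-c})\big).$$

Choose $a$ so that $\alpha_0(-\delta)=\sigma(3)$, and then so that $\alpha_0(\delta)=\sigma(-3)$. Since $\sigma(-3)<0.05$, the hypothesis gives

$$\Pr\big[R\le-\delta-3+N\log(1+e^{-d\delta-c})\big]\le0.15, \tag{12}$$

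$$\Pr\big[R>\delta+3+N\log(1+e^{d\delta-c})\big]\le0.15. \tag{13}$$

With $N=0$, these say that each of the events $\xi_0\le-\delta-3$ and $\xi_0>\delta+3$ has probability at most $0.15$.

**A lower bound on the tail of one coordinate.** For $0\le b\le B$, take $d=1$, $c=b$ and $N=\lceil2\Delta e^{b+\delta}\rceil<n$. Then $N\log(1+e^{-\delta-b})\ge\Delta$. By (12), with probability at least $0.7$ both $R>\delta+5$ and $\xi_0\le\delta+3$ hold. In that event some leaf has noise greater than $b$. A union bound gives

$$\Pr[\xi_1>b]\ge\frac{0.7}N\ge\kappa e^{-b},\qquad\kappa=\frac{e^{-\delta}}{5\Delta}. \tag{14}$$

**An upper bound on the tail of a sum.** Fix $d\ge2$, and take $c=B-1$ and $N=\lfloor e^{c-d\delta}\rfloor$. For large $n$ we have $N\ge\frac12e^{c-d\delta}$ and $1+dN\le n$. Also $N\log(1+e^{d\delta-c})\le1$.

By (13), with probability at least $0.7$ both $R\le\delta+4$ and $\xi_0>-\delta-3$ hold. In that event fewer than $\Delta$ groups have $\Xi_j\ge B$. The number of such groups is binomial. If its mean were at least $2\Delta\ge16$, Chebyshev's inequality would bound the probability of this event by $\frac14$. Hence

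$$\Pr[\Xi_1\ge B]\le\frac{2\Delta}N\le4\Delta\,e^{d\delta+1-B}. \tag{15}$$

**Comparison.** Let $W_1,\dots,W_d$ be independent exponential variables of mean one. By (14), each noise coordinate stochastically dominates a variable that equals $\min(W_1,B)$ with probability $\kappa$ and $-\infty$ otherwise. Thus

$$\Pr[\Xi_1\ge B]\ge\kappa^d\Pr[W_1+\dots+W_d\ge B]\ge\kappa^de^{-B}\frac{B^{d-1}}{(d-1)!}.$$

Combining this with (15) gives

$$B^{d-1}\le4e\,(d-1)!\,\Delta\,\kappa^{-d}e^{d\delta}.$$

Substituting $\kappa$ from (14), and using $\log\Delta=o(\log\log n)$, we obtain

$$\delta\ge\Big(\frac{d-1}{2d}-o(1)\Big)\log\log n.$$

For standard logistic noise, the bound $\Pr[\xi_1>b]\ge\kappa e^{-b}$ holds with $\kappa=\frac12$, and the coefficient becomes $\frac{d-1}d$. Since $d$ is arbitrary, both claims follow. □

## Appendix D: Proof of theorem 7

*Proof.* **(a)** Let $\mathrm{dev}(x)=\{i:x_i\ne r_i\}$, and let $\pi$ be the law of $\mathrm{dev}(X)$. Define

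$$\pi'(S)\propto(k-1)^{|S|}e^{-G(S)}.$$

We verify the condition of Theorem 2(b). Fix sets $D,S$ and put $T=D\setminus S$. Given $x$ with $\mathrm{dev}(x)=D$, let $y$ be obtained by resetting the coordinates in $T$ to $r$. Then $\mathrm{dev}(y)=D\cap S$.

We have $x\sqcap y=x\sqcup y=y^T$, and the sets $S,T$ are disjoint. Two applications of (4) give

$$E(x)+E(y)\ge2g(y^T),\qquad g(y^T)+g(y^S)\ge g(y^{S\cup T})+E(y).$$

Since $\mathrm{dev}(y)\subseteq S$, we also have $y^S=r^S$ and $y^{S\cup T}=r^{S\cup D}$. Therefore

$$E(x)-E(y)\ge G(S\cup D)-G(S).$$

Each $y$ arises from $(k-1)^{|T|}$ labelings $x$. Summing over $x$ yields

$$\pi(D)\,\pi'(S)\le\pi(D\cap S)\,\pi'(D\cup S). \tag{16}$$

Hence $\pi\preceq\pi'$. Theorem 3(a), applied to the submodular energy $G(S)-|S|\log(k-1)$, gives $\pi'\preceq S(\beta)$. By Theorem 2(c), the two random sets can be coupled so that $\mathrm{dev}(X)\subseteq S(\beta)$. Drawing $X$ and $\beta$ from their conditional laws given these sets completes the coupling.

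**(b)** Let $a^0$ be a minimizer of $g$ that $r$ extends. For any partial labeling $a$,

$$g(a\sqcap a^0)\le g(a)+g(a^0)-g(a\sqcup a^0)\le g(a).$$

Every node unlabeled in $a$ is unlabeled in $a\sqcap a^0$. As $\beta\ge0$, replacing $a$ by $a\sqcap a^0$ does not increase the perturbed objective. Moreover, $a\sqcap a^0$ has the form $r^S$. Among such partial labelings, $r^{S(\beta)}$ is optimal by definition.

**(c)** Put $S=S(\beta)$ and $T=S\setminus S_h$. Optimality of $S$, submodularity, and optimality of $S_h$ give, in turn,

$$\sum_{i\in T}\beta_i\ge G(S)-G(S\cap S_h)\ge G(S\cup S_h)-G(S_h)\ge h|T|.$$

It follows that $|T|\le\sum_i(\beta_i-h+1)_+$. For every real $t$ we have $\Pr[\gamma_i>t]\le2e^{-t}$, and so $\mathbb E(\gamma_i-t)_+\le2e^{-t}$. Taking $t=h-1-\log(k-1)$ gives the claim.

**(d)** We use the swapping argument of van den Berg (1993). Inequality (16) remains true when $\pi$ is conditioned on subsets of $U$, so the coupling in (a) also exists for $p^U$. Take independent pairs $(X,S)$ and $(X',S')$ with

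$$X\sim p,\qquad X'\sim p^U,\qquad\mathrm{dev}(X)\subseteq S,\qquad\mathrm{dev}(X')\subseteq S'.$$

Let $C$ be the connected component of $i$ in $\{j:X_j\ne X_j'\}$, with $C=\varnothing$ if $X_i=X_i'$. Then $C\subseteq S\cup S'$.

On the event $C\subseteq U$, exchange the values of $X$ and $X'$ on $C$. The two labelings agree at all neighbors of $C$ outside $C$, so the exchange preserves $E(X)+E(X')$. It also preserves $C$ and the values of $X'$ outside $U$. It is therefore a measure-preserving involution on this set of pairs $(X,X')$, and

$$\Pr[X_i=\ell,\ C\subseteq U]=\Pr[X'_i=\ell,\ C\subseteq U].$$

The two marginals thus differ by at most $\Pr[C\not\subseteq U]$. On that event, $S\cup S'$ contains a path from $i$ to $\mathcal V\setminus U$. □
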